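# The Price of Long-Term Incentive Compatibility in Combinatorial Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that selects $m$ of $k$ strategic experts in each round and earns a monotone submodular utility of their losses. The experts plan ahead, so honest reporting must maximize their chance of selection in every future round. We determine the optimal approximation factor of this problem under full-bandit feedback. For utilities of curvature at most $c$, it is exactly $1-c+c/m$. For the standard coverage utility with quadratic loss it is $1/m$, which is the guarantee obtained by hiring a single expert. An efficient algorithm attains the optimal factor with regret $O(T^{2/3})$, and no algorithm does better, whatever its running time. The impossibility comes from a structural theorem: exact incentive compatibility prevents an expert's selection probability from responding to whether the expert duplicates the others. Semi-bandit feedback removes this obstruction. There we obtain a constant factor for the quadratic loss, and we show that $1/2$ is exactly optimal for the zero-one loss. If experts may believe that their rivals' reports are correlated with the outcome, the factor $1-c+c/m$ is optimal even with full information.

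## 1 Introduction

In combinatorial online prediction, $k$ experts forecast a sequence of $T$ binary events, and a learner hires a team of at most $m$ of them for each event. The utility of a team is submodular, so experts who succeed on different events are worth more together than experts who succeed on the same ones. The learner wants a fraction $\alpha$ of the utility of the best fixed team, up to sublinear regret. The experts want to be hired, and they will misreport if it helps.

For $m=1$ these goals are compatible. Freeman et al. (2020) obtained no regret for experts who look one round ahead. Komiyama et al. (2025) obtained it for experts who look arbitrarily far ahead, even under bandit feedback.

Teams were introduced to this setting by Sadeghi & Fazel (2023). Our starting point is the paper *No-Regret and Incentive-Compatible Combinatorial Online Prediction* (Anonymous, n.d.), which we call NRIC. It states a $1/2$-regret bound of $O(T^{3/4})$ under full-bandit feedback, for experts who look one round ahead. It asks whether the factor $1/2$ is tight under incentive compatibility, and what can be done when experts are long-term planners.

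The two questions belong together, because a one-round lookahead does not limit the factor at all. If separate copies of any algorithm are run on odd and even rounds, then no report affects the next selection. A price for incentive compatibility can only appear when experts look further.

In this paper we find that price.

- **Full-bandit feedback.** The optimal factor for curvature $c$ is exactly $1-c+c/m$. If the utility is a concave function $h$ of the number of successful experts, the optimal factor is exactly $h(m)/(m\,h(1))$. Both statements hold for every regular proper loss, including the quadratic loss (Corollary 5.4).
- **Correlated beliefs.** Under the incentive notion of Komiyama et al. (2025), the same factors are optimal in every feedback model.
- **Semi-bandit feedback.** In the belief model of NRIC, the factor $1/10$ is achievable for the quadratic loss, for all $m$. The optimal factor for the zero-one loss is $1/2$. For asymmetric losses we determine the worst-case factor up to a constant (Section 6).

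## 2 Related Works

Roughgarden & Schrijvers (2017) studied experts who maximize their unnormalized weights. Freeman et al. (2020) replaced weights by selection probabilities and also defined incentive compatibility for forward-looking experts. Zimmert & Marinov (2024) improved the bandit rate for myopic experts, and Frongillo et al. (2021) obtained approximate truthfulness for forward-looking ones. Exact truthfulness over many events comes from the lotteries of Witkowski et al. (2023) and their online versions by Komiyama et al. (2025). Our algorithms borrow the device of letting each event award at most one random point to one candidate.

Without incentives, the factor $1-1/e$ is efficiently achievable under full-bandit feedback (Streeter & Golovin, 2008), now with $O(\sqrt T)$ regret (Nikolaou & Terzi, 2026). Our semi-bandit algorithm uses the greedy slots of Streeter & Golovin. It also uses a random partition, as in impartial selection (Alon et al., 2011).

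Our impossibility proof starts from the representation of proper scores by Savage (1971). Gokul et al. (2026) used a hybrid argument over rounds to rule out exactly truthful sequential calibration measures. Like theirs, our proof exploits the fact that exact truthfulness binds at very unlikely histories. Their result concerns a single forecaster, whereas ours concerns interactions between forecasters.

Table 1: Approximation factors with strategic experts.

| | Lookahead | Loss | Feedback | Factor |
|---|---|---|---|---|
| Sadeghi & Fazel (2023) | One round | Quadratic | Full information | $1-c/e$ |
| NRIC | One round | Proper | Full bandit | $1/2$ |
| Komiyama et al. (2025), $m=1$ | Unlimited | Strictly proper | Bandit | $1$ |
| **Corollary 5.4** | Unlimited | Any regular | Full bandit | $1-c+c/m$, optimal |
| **Theorem 6.1** | Unlimited | Quadratic | Semi-bandit | $1/10$ |
| **Theorem 6.3** | Unlimited | Zero-one | Semi-bandit | $1/2$, optimal |

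## 3 Preliminaries

Let $2\le m\le k$. In round $t\in[T]$, expert $i$ has a belief $b_{t,i}\in[0,1]$ about an outcome $r_t\in\{0,1\}$ and reports $p_{t,i}\in[0,1]$. The learner chooses $S_t\subseteq[k]$ with $|S_t|\le m$, as a Borel function of its earlier feedback and a random seed. Expert $i$ has loss $\ell_{t,i}=\ell(p_{t,i},r_t)\in[0,1]$, and the learner earns $f_t(S_t)=f(S_t,\ell_t)$. For a set function $g$, we write $g(i\mid B)=g(B\cup\{i\})-g(B)$.

**Definition 3.1.** *A loss is proper if, for every $b$, the report $p=b$ minimizes $\mathbb E_{r\sim\mathrm{Bern}(b)}\,\ell(p,r)$. A proper loss is regular if $\ell(1,1)=0$, $\ell(0,1)=1$, and both $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are continuous on $[0,1]$ and smooth with nonvanishing derivative on $(0,1)$.*

The quadratic and spherical losses are regular.

**Assumption 3.1.** *For each loss vector, $f$ is monotone and submodular in $S$, vanishes on $\emptyset$, and is at most $1$ when $|S|\le m$. The value $f(S,\cdot)$ depends only on the losses of the members of $S$, and it is affine and nonincreasing in each of them.*

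The utility has *curvature at most $c$* if $f(i\mid S)\ge(1-c)f(\{i\})$ for all $i\notin S$ and all loss vectors.

**Definition 3.2.** *Let each $i\in S$ succeed independently with probability $1-\ell_{t,i}$, and let $R$ be the set of successes. A success utility has the form $f_t(S)=\mathbb E\,g(R)$, where $g$ is monotone and submodular, $g(\emptyset)=0$, and $g\le1$ on sets of size at most $m$. It is a counting utility if $g(R)=h(|R|)$ for a concave nondecreasing $h$ with $h(1)>0$. In that case we set*
$$\alpha_h=\frac{h(m)}{m\,h(1)}.$$

Both utilities of Sadeghi & Fazel (2023) are counting utilities. Their modular utility has $h(j)=j/m$. Their *coverage utility* $1-\prod_{i\in S}\ell_{t,i}$ has $h(j)=\min\{j,1\}$, so $\alpha_h=1/m$.

**Learning Objectives** Beliefs and outcomes are fixed by an oblivious adversary. With truthful reports, define
$$\alpha\text{-Regret}(T)=\alpha\max_{|S|\le m}\sum_{t=1}^T f_t(S)-\mathbb E\sum_{t=1}^T f_t(S_t).$$
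Let $x_{\tau,i}$ be the probability that $i\in S_\tau$, taken over the learner's seed. It is a function of the reports and outcomes before round $\tau$.

**Definition 3.3.** *An algorithm is long-term incentive-compatible if the following holds for every expert $i$, all rounds $t<\tau$, all reports and outcomes before $t$, all reports of the other experts, and all beliefs $(b_{s,i})_{t\le s<\tau}$. When the outcomes $r_s\sim\mathrm{Bern}(b_{s,i})$, $t\le s<\tau$, are independent, the reports $p_{s,i}=b_{s,i}$ maximize $\mathbb E\,x_{\tau,i}$.*

*The algorithm is long-term incentive-compatible with correlated beliefs if this remains true when the pairs $(r_s,p_{s,-i})$ are drawn, independently across rounds, from arbitrary joint laws with $\Pr(r_s=1)=b_{s,i}$.*

The first notion is that of Freeman et al. (2020) for forward-looking experts, and its restriction to $\tau=t+1$ is the definition in NRIC. The second is the non-strict form of the notion in Komiyama et al. (2025).

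A factor $\alpha$ is *achievable* if, for every $k$, there are long-term incentive-compatible algorithms whose worst-case $\alpha$-regret is at most $o(T)$.

**Full Bandit Feedback and Semi-Bandit Feedback** After round $t$, the learner receives one of the following.

- Full bandit: the value $f_t(S_t)$ and the outcome $r_t$. The reports stay hidden, since together with $r_t$ they would reveal every loss.
- Semi-bandit: the outcome and the reports of the experts in $S_t$. For a regular loss, this is equivalent to seeing the outcome and their losses.
- Full information: the outcome and all reports.

## 4 Algorithm for Full Bandit Feedback

The algorithm that attains the optimal factor makes no attempt to learn which experts complement each other.

---

**Algorithm 1:** Full Bandit Feedback

**Input:** $\gamma,\eta\in(0,1]$. Set $N_i=0$ for all $i\in[k]$.

For $t=1,\dots,T$:

1. With probability $\gamma$, draw $i$ uniformly from $[k]$, play $\{i\}$, and add a $\mathrm{Bern}(f_t(\{i\}))$ bit to $N_i$.
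2. Otherwise, play an $m$-element set $S$ drawn with probability proportional to $\exp(\eta\sum_{i\in S}N_i)$.

---

### 4.1 Additive Relaxation

The algorithm learns the surrogate $\sum_{i\in S}f_t(\{i\})$, whose accuracy is governed by curvature (Iyer et al., 2013). It needs no knowledge of $f$, $\ell$, $c$, or the outcomes. Step 2 takes $O(km)$ arithmetic operations, using the usual recursion for elementary symmetric polynomials.

### 4.2 One-Bit Updates and Incentive Compatibility

It is not enough for an update to be affine in an expert's loss. The coefficient of that loss must also be independent of the outcome. In the coverage utility the coefficient is $-\prod_{j\ne i}\ell(p_{t,j},r_t)$, which rewards betting on the outcome on which the teammates fail. Playing a singleton removes this dependence. Rounding to a bit then keeps all later selection probabilities affine in the loss.

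## 5 Analysis for Full Bandit Feedback

**Theorem 5.1.** *Let $f$ satisfy Assumption 3.1 with curvature at most $c$, and let $T\ge km\ln k$. With $\gamma=\eta=(km\ln k/T)^{1/3}$, Algorithm 1 satisfies*
$$\left(1-c+\tfrac cm\right)\text{-Regret}(T)\le3(km\ln k)^{1/3}T^{2/3}.$$
*For a counting utility, the same bound holds for the $\alpha_h$-regret.*

**Theorem 5.2.** *For every proper loss, Algorithm 1 is long-term incentive-compatible, even with correlated beliefs.*

Our main result is that these factors cannot be improved.

**Theorem 5.3.** *Fix a regular proper loss and a counting utility, both known to the learner. Consider any algorithm that either*

*(a) uses full-bandit feedback and is long-term incentive-compatible, or*

*(b) uses any feedback and is long-term incentive-compatible with correlated beliefs.*

*For every $T$ and every $\varepsilon\in(0,1)$, there are beliefs and outcomes for which*
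$$\max_{|S|\le m}\sum_t f_t(S)\ge(1-\varepsilon)h(1)T,\qquad \mathbb E\sum_t f_t(S_t)\le\Big(\alpha_h+\frac{m-1}{k-m+2}+\varepsilon\Big)h(1)T.$$

**Corollary 5.4.** *Fix a regular proper loss and either setting of Theorem 5.3. For each counting utility, the largest achievable factor is $\alpha_h$. The largest factor achievable for all utilities of curvature at most $c$ is $1-c+c/m$.*

*Proof.* Theorems 5.1 and 5.2 give achievability. Letting $k\to\infty$ and $\varepsilon\to0$ in Theorem 5.3 rules out every $\alpha>\alpha_h$. The counting utility with $h(j)=\big((1-c)j+c\min\{j,1\}\big)/m$ has curvature at most $c$ and $\alpha_h=1-c+c/m$. □

In particular, the factor $1/2$ does not extend to long-term planners. It already fails for quadratic loss, coverage utility and $m=3$.

The pool need not be very large. A uniformly random team achieves the factor $m/k$ by Lemma B.1. So for coverage and every $k\ge2m$, the optimal factor is $\Theta(1/m+m/k)$.

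The proof of Theorem 5.3 also uses less than Definition 3.3. It only needs honesty to maximize the expected *total* number of future selections after every history.

*Proof Sketch.* Let $x$ be the expected fraction of rounds in which expert $i$ is selected, and write $\partial_{t,j}=\partial/\partial p_{t,j}$.

Incentive compatibility gives a first-order condition in $p_{t,i}$, but only on average over futures drawn from the expert's own forecasts. We apply Savage's representation once per round and observe that the resulting differential operators commute. The condition therefore holds along every outcome sequence:
$$p_{t,i}\,\partial_{t,i}x|_{r_t=1}+(1-p_{t,i})\,\partial_{t,i}x|_{r_t=0}=0.$$

Now differentiate in $p_{t,j}$ for some $j\ne i$. Under full-bandit feedback, only teams that contain both $i$ and $j$ contribute. The feedback from such a team is symmetric in the two reports. The differentiated identity therefore also holds with the coefficient $p_{t,j}$ in place of $p_{t,i}$. The two identities, together with an argument on the diagonal $p_{t,i}=p_{t,j}$, force
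$$\partial_{t,i}\partial_{t,j}\,x=0.$$

This equation means that $x$ cannot reward $i$ for succeeding in the rounds where others fail. We hide $m-1$ complementary specialists in a crowd of equally accurate experts who all succeed together. A specialist is then hired no more often than a member of the crowd. The full proof is in Appendix A. □

## 6 Strategic Experts Problem under Semi-Bandit Feedback

Semi-bandit feedback breaks the symmetry used above. One expert's report can now set the *stake* on which another expert is scored. We show that this suffices to reward complementary experts.

A proper loss has *balance* $\sigma>0$ if $\ell(0,1)=\ell(1,0)=1$ and $\sigma=\min\{\beta_0,\beta_1\}$, where $\beta_y=1-\ell(y,y)$. The quadratic, spherical and zero-one losses have balance $1$. Fix such a loss and a success utility $g$, both known to the learner.

Consider one round, with reports $p$ and outcome $r$. For $y\in\{0,1\}$, let
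$$z_y(p_i)=\frac{1-\ell(p_i,y)}{\beta_y}\in[0,1].$$
Let $R_y(B)$ contain each $l\in B$ independently with probability $z_y(p_l)$. For $i\notin B$, define a stake and a score:
$$w_y(i,B)=\mathbb E\,g\big(i\mid R_y(B)\big),$$
$$Q(i,B,y)=w_y(i,B)\big(1-\ell(p_i,r)\big)-\mathbb 1\{r\ne y\}\,\beta_r\big(w_y(i,B)-g(i\mid B)\big).\tag{1}$$

The stake is the value of a success of $i$ if the outcome turns out to be $y$. It depends on neither $r$ nor $p_i$, so $Q$ is a proper score for $i$. The second term removes the excess credit when the guess $y$ is wrong.

---

**Algorithm 2:** Semi-Bandit Feedback

**Input:** $\gamma,\eta\in(0,1]$.

Let $n=\lceil m/2\rceil$. Assign each expert independently and uniformly to one of the groups $V_1,\dots,V_n$. Slot $j$ has a set $\mathcal A_j$ of *options*. These are a null option and all triples $(i,U,y)$ with $i\in V_j$, $U\subseteq V_1\cup\dots\cup V_{j-1}$, $|U|<j$ and $y\in\{0,1\}$. Each option $e$ has a counter $N_e=0$.

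For $t=1,\dots,T$:

1. Independently for each $j$, draw $e_j\in\mathcal A_j$ with probability proportional to $\exp(\eta N_{e_j})$. Let $a_j$ be its expert, if any. Let $A_{<j}=\{a_l:l<j\}$ and $A_t=\{a_1,\dots,a_n\}$.
2. With probability $1-\gamma$, play $A_t$.
3. Otherwise, *probe* a uniformly random option $e\in\bigsqcup_j\mathcal A_j$. If $e=(i,U,y)\in\mathcal A_j$, play $A_{<j}\cup U\cup\{i\}$ and compute $Q_t(e)=Q(i,A_{<j}\cup U,y)$. If $e$ is null, play $\emptyset$ and set $Q_t(e)=0$. Add a $\mathrm{Bern}\big((1+Q_t(e))/2\big)$ bit to $N_e$.

---

Every set played has at most $2n-1\le m$ members.

**Theorem 6.1.** *For every proper loss of balance $\sigma$ and every success utility, Algorithm 2 is long-term incentive-compatible. With $\gamma=\eta=T^{-1/3}$,*
$$\tfrac{\sigma}{10}\text{-Regret}(T)\le k^{O(m)}T^{2/3}.$$

For quadratic loss and coverage utility, the optimal factors in the two bandit models thus differ by a factor of order $m$.

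The dependence on balance is necessary. For $\sigma\in(0,1]$, let $\ell^\sigma$ be the loss given by
$$\big(\ell^\sigma(p,0),\ell^\sigma(p,1)\big)=\begin{cases}(0,1),&p\le1/(1+\sigma),\\(1,1-\sigma),&p>1/(1+\sigma).\end{cases}$$
This loss is proper and has balance $\sigma$. The case $\sigma=1$ is the zero-one loss.

**Theorem 6.2.** *For the loss $\ell^\sigma$ and the coverage utility, no factor above $\min\{1/2,\ \sigma+1/m\}$ is achievable, even with full information.*

Together with Theorems 5.1, 5.2 and 6.1, this shows that the optimal semi-bandit factor is $\Theta(\sigma+1/m)$, in the worst case over losses of balance $\sigma$ and success utilities. For the zero-one loss we obtain the exact constant.

**Theorem 6.3.** *For the zero-one loss and every success utility, the factor $1/2$ is achievable under semi-bandit feedback, with regret $k^{O(m)}T^{2/3}$. For the coverage utility, no larger factor is achievable.*

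## 7 Conclusion

Under full-bandit feedback, a learner that must keep long-term planners honest can do no better, in approximation factor, than evaluate them one at a time. Semi-bandit feedback lets it reward diversity, provided that experts do not regard their rivals' reports as informative about the outcome.

Several questions remain. We have not shown that the rate $T^{2/3}$ is optimal. Algorithm 2 takes time exponential in $m$, and we do not know the best semi-bandit constant for the quadratic loss. Finally, Theorem 5.3 uses exact incentive compatibility and experts who are usually wrong. It would be useful to know how the optimal factor changes when either feature is relaxed.

## References

N. Alon, F. Fischer, A. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.

Anonymous. No-regret and incentive-compatible combinatorial online prediction. Manuscript, n.d.

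U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.

R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021.

A. Gokul, J. Hartline, L. Hu, J. Ullman, and Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.

R. Iyer, S. Jegelka, and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. *NeurIPS*, 2013.

J. Komiyama, N. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.

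I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. *NeurIPS*, 2017.

O. Sadeghi and M. Fazel. No-regret online prediction with strategic experts. *NeurIPS*, 2023.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023.

J. Zimmert and T. Marinov. PRODuctive bandits: Importance weighting no more. *NeurIPS*, 2024.

## A Proof for the Full-Bandit Feedback Setting

### A.1 Guarantees of Algorithm 1

We use the standard analysis of exponential weights (Freund & Schapire, 1997).

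**Lemma A.1.** *Let $|\mathcal A|\le M$ and $\eta\in(0,1]$. Let $G_t\in[0,1]^{\mathcal A}$ be random gains whose conditional mean given the past is $\lambda v_t$, for a constant $\lambda>0$. If $\pi_t(e)\propto\exp(\eta\sum_{s<t}G_s(e))$, then every fixed $e^*\in\mathcal A$ satisfies*
$$(1+\eta)\,\mathbb E\sum_t\langle\pi_t,v_t\rangle\ge\mathbb E\sum_t v_t(e^*)-\frac{\ln M}{\lambda\eta}.$$

*Proof.* For $u\in[0,1]$ we have $e^{\eta u}\le1+\eta(1+\eta)u$. So the logarithm of the total weight grows by at most $\eta(1+\eta)\langle\pi_t,G_t\rangle$ in round $t$. It starts at no more than $\ln M$ and ends at no less than $\eta\sum_tG_t(e^*)$. Take expectations and divide by $\lambda\eta$. □

**Proof of Theorem 5.1.** Put $v_t(S)=\sum_{i\in S}f_t(\{i\})$, so that $v_t(S)\ge f_t(S)$. For $|S|=m$, adding the best singleton first gives
$$f_t(S)\ge c\max_{i\in S}f_t(\{i\})+(1-c)v_t(S)\ge(1-c+c/m)\,v_t(S).$$
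For a counting utility, $h(j)\ge j\,h(m)/m$ for $j\le m$, so $f_t(S)\ge\alpha_hv_t(S)$. Let $\alpha$ be either factor.

Apply Lemma A.1 to the $m$-element sets. The gain of $S$ is the bit of round $t$ if the explored expert lies in $S$, and $0$ otherwise. Thus $\lambda=\gamma/k$ and $M=k^m$. Multiplying by $\alpha\le1$ and using $\alpha v_t\le f_t\le1$, we get
$$\mathbb E\sum_t\langle\pi_t,f_t\rangle\ge\alpha\max_{|S|=m}\sum_tf_t(S)-\eta T-\frac{km\ln k}{\gamma\eta}.$$
Exploration costs at most $\gamma T$ more. Substituting $\gamma$ and $\eta$ finishes the proof. □

**Proof of Theorem 5.2.** Fix $i$ and $t<\tau$. Condition on the run before round $t$, and on which expert, if any, is explored in each round.

The bits of rounds $t,\dots,\tau-1$ are then independent, because they use data from different rounds. The laws of the other experts' bits do not involve the reports of $i$. A bit of $i$ in round $s$ has a mean that is affine and nonincreasing in $\mathbb E\,\ell(p_{s,i},r_s)$, so $p_{s,i}=b_{s,i}$ maximizes this mean. Finally, the probability of $i\in S_\tau$ is nondecreasing in $N_i$ when the other counters are fixed. □

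### A.2 Selection Probabilities Cannot Detect Redundancy

We assume no smoothness of the algorithm, so all derivatives below are distributional. We write $r[t\to y]$ for the sequence $r$ with entry $t$ set to $y$. A function $\phi(q,y)$ is a *proper score* if, for each $b\in(0,1)$, the choice $q=b$ maximizes $b\phi(q,1)+(1-b)\phi(q,0)$.

**Lemma A.2.** *For $r\in\{0,1\}^T$, let $X_r(q,w)$ be a bounded Borel function of $q\in(0,1)^T$ and of a parameter $w$ in an open subset of a Euclidean space. Let $H_t(r_{\le t};q,w)$ be its expectation over independent $r_s\sim\mathrm{Bern}(q_s)$, $s>t$. Suppose that each $H_t$ is a proper score in $(q_t,r_t)$ when its other arguments are fixed. Then for all $t$ and $r$,*
$$q_t\,\partial_{q_t}X_{r[t\to1]}+(1-q_t)\,\partial_{q_t}X_{r[t\to0]}=0.\tag{2}$$

*Proof.* Fix the other arguments of $H_t$ and call the resulting proper score $\phi$. As a function of $q_t=b$, the quantity $H_{t-1}$ equals
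$$b\phi(b,1)+(1-b)\phi(b,0)=\max_{q}\big[b\phi(q,1)+(1-b)\phi(q,0)\big].$$
It is therefore convex and Lipschitz, with subgradient $\phi(b,1)-\phi(b,0)$ at $b$. This subgradient is its derivative almost everywhere. Hence $\phi(b,y)=H_{t-1}+(y-b)\,\partial_bH_{t-1}$ for almost every $b$.

By Fubini's theorem, the following holds as an identity of distributions in $(q,w)$:
$$H_t(r_{\le t})=L_t^{r_t}H_{t-1}(r_{<t}),\qquad L_t^y=1+(y-q_t)\,\partial_{q_t}.$$
Iterating gives $X_r=H_T(r)=L_T^{r_T}\cdots L_1^{r_1}H_0$.

Operators with different indices act on different variables, so they commute. Therefore $X_{r[t\to y]}=L_t^yW$, where the distribution $W=\prod_{s\ne t}L_s^{r_s}H_0$ does not depend on $y$. Since $\partial_{q_t}L_t^yW=(y-q_t)\,\partial_{q_t}^2W$, the left side of (2) equals
$$\big[q_t(1-q_t)-(1-q_t)q_t\big]\,\partial_{q_t}^2W=0.\qquad\square$$

Fix an expert $i$. For $p\in(0,1)^{T\times k}$, define
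$$x_r(p)=\frac1T\sum_{\tau=1}^Tx_{\tau,i}(p,r).$$

**Lemma A.3.** *In either setting of Theorem 5.3, $\partial_{t,i}\partial_{t,j}\,x_r=0$ for every round $t$, every $j\ne i$, and every outcome sequence $r$.*

*Proof in setting (a).*

**Step 1: the first-order identity.** Apply Lemma A.2 to $x_r$, with $q$ the reports of $i$ and $w$ all other reports. To check its hypothesis, use Definition 3.3 with beliefs $(b,q_{t+1},\dots,q_T)$ and a deviation in round $t$ only, and sum over $\tau>t$. The terms with $\tau\le t$ do not depend on $(q_t,r_t)$.

Put $Y_y=\partial_{t,i}\partial_{t,j}\,x_{r[t\to y]}$. Differentiating (2) in $p_{t,j}$ gives
$$p_{t,i}Y_1+(1-p_{t,i})Y_0=0.\tag{3}$$

**Step 2: symmetry.** Let $F_{S,y}(p_t)$ be the utility of $S$ under reports $p_t$ and outcome $y$. Consider the run in which the utility feedback of round $t$ is replaced by a number $v\in[0,1]$. In that run, let
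$$\Phi_{S,r}(v,p_{-t})=\mathbb E\Big[\mathbb 1\{S_t=S\}\cdot\frac1T\sum_\tau\mathbb 1\{i\in S_\tau\}\Big],$$
where $p_{-t}$ denotes the reports of all other rounds. This is a bounded Borel function. The reports $p_t$ reach the algorithm only through the utility feedback of round $t$, so
$$x_r(p)=\sum_{|S|\le m}\Phi_{S,r}\big(F_{S,r_t}(p_t),\,p_{-t}\big).\tag{4}$$

The operator $\partial_{t,i}\partial_{t,j}$ annihilates every term with $\{i,j\}\not\subseteq S$. Because $f$ is a counting utility, each remaining term is invariant under exchanging $p_{t,i}$ and $p_{t,j}$. So $Y_0$ and $Y_1$ are invariant as well. Applying the exchange to (3) gives
$$p_{t,j}Y_1+(1-p_{t,j})Y_0=0.\tag{5}$$
Eliminating $Y_0$, and then $Y_1$, from (3) and (5) yields
$$(p_{t,i}-p_{t,j})\,Y_y=0\qquad\text{for }y=0,1.\tag{6}$$

**Step 3: no mass on the diagonal.** Equation (6) still allows a distribution supported on $\{p_{t,i}=p_{t,j}\}$. We exclude this by averaging along the all-ones direction $\mathbf 1$.

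Let $\chi$ be a smooth probability density with compact support in $(-\rho,\rho)$, where $\rho<1/2$. For $p_t\in(\rho,1-\rho)^k$, put
$$x^\chi(p)=\int\chi(u)\,x_r(p_t+u\mathbf 1,\,p_{-t})\,du.$$

Fix a nonempty $S$ and write $F=F_{S,r_t}$. A regular loss is strictly monotone, so it is positive on $(0,1)$. For $l\in S$, let $N$ count the successes in $S\setminus\{l\}$. The derivative of the utility in $\ell_{t,l}$ is
$$-\mathbb E\big[h(N+1)-h(N)\big]\le-h(1)\Pr(N=0)<0.$$
The derivative of $\ell(\cdot,r_t)$ has a fixed nonzero sign. Hence the smooth map $u\mapsto F(p_t+u\mathbf 1)$ has nonvanishing derivative, and its inverse $u(p_t,v)$ is jointly smooth. Changing variables,
$$\int\chi(u)\,\Phi_{S,r}\big(F(p_t+u\mathbf 1),p_{-t}\big)\,du=\int_0^1\Phi_{S,r}(v,p_{-t})\,K(p_t,v)\,dv,$$
where $K=\chi(u(p_t,v))\,|\partial_vu(p_t,v)|$, extended by zero. This kernel is smooth because $\chi$ has compact support in $(-\rho,\rho)$.

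By (4), the distribution $Z=\partial_{t,i}\partial_{t,j}\,x^\chi$ is therefore a locally bounded *function*. Shifts along $\mathbf 1$ commute with derivatives and preserve $p_{t,i}-p_{t,j}$. So (6) gives $(p_{t,i}-p_{t,j})Z=0$, and $Z=0$ almost everywhere. As $\rho\to0$, $x^\chi\to x_r$ locally in $L^1$, which proves the claim.

*Proof in setting (b).* For each round $s$, introduce two vectors $w_s^0,w_s^1\in(0,1)^{k-1}$ of reports for the other experts. Let $X_r(q,w)$ be the value of $x_r$ when, in each round $s$, expert $i$ reports $q_s$ and the others report $w_s^{r_s}$.

Consider the belief under which $(r_s,p_{s,-i})$ equals $(1,w_s^1)$ with probability $b_{s,i}$ and $(0,w_s^0)$ otherwise. Incentive compatibility with correlated beliefs gives the hypothesis of Lemma A.2, exactly as in Step 1.

The second term of (2) does not depend on $w_t^1$. Differentiating (2) in $w^1_{t,j}$ and dividing by $q_t$ therefore gives
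$$\partial_{q_t}\partial_{w^1_{t,j}}X_{r[t\to1]}=0.$$
The same argument with $w_t^0$ handles $X_{r[t\to0]}$. For fixed $r$, the function $X_r$ is $x_r$ with some unused variables added, so the claim follows. □

### A.3 The Hard Instance

Let $\delta=\varepsilon/m$, and let every outcome be $1$. By regularity, there are smooth probability densities $\mu_0,\mu_1$ with compact support in $(0,1)$ such that $\ell(\cdot,1)\le\delta$ on the support of $\mu_1$ and $\ell(\cdot,1)\ge1-\delta$ on the support of $\mu_0$.

Give each expert $l$ a *type* $\theta_l\in[m]$. Independently in each round, draw a uniform *topic* $J_t\in[m]$. Given the topic, draw the beliefs independently: from $\mu_1$ for experts of type $J_t$, and from $\mu_0$ for all others. Let $\bar x_i(\theta)$ be the expected fraction of rounds in which $i$ is selected when everyone is truthful.

**Lemma A.4.** *In either setting of Theorem 5.3, $\bar x_i(\theta)$ does not depend on $\theta_i$.*

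*Proof.* For a topic $a$, let
$$\Pi_a=\prod_{l\ne i}\mu_{\mathbb 1\{\theta_l=a\}}(p_{t,l}).$$
The densities of $p_t$ under $\theta_i=a$ and under $\theta_i=a'$ differ by
$$\frac1m(\mu_1-\mu_0)(p_{t,i})\,(\Pi_a-\Pi_{a'}).\tag{7}$$

Change one factor at a time to write $\Pi_a-\Pi_{a'}$ as a sum of products. Each nonzero product contains a factor $\pm(\mu_1-\mu_0)(p_{t,j})$ with $j\ne i$. The function $\mu_1-\mu_0$ has integral zero, so it is the derivative of a smooth function with compact support in $(0,1)$. Thus (7) has the form $\sum_{j\ne i}\partial_{t,i}\partial_{t,j}\psi_j$ for test functions $\psi_j$ on $(0,1)^k$.

Now switch the type of $i$ from $a$ to $a'$ one round at a time. Each switch changes $\bar x_i$ by the integral of $x_r$ against the product of (7) and the densities of the other rounds, up to sign. Those densities are test functions too. By Lemma A.3, the integral is zero. □

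**Proof of Theorem 5.3.** Assign the types $2,\dots,m$ to $m-1$ distinct uniformly random experts, called *specialists*. Give everyone else type $1$. A team with one expert of each type earns at least $(1-\delta)h(1)$ in every round of every realization.

Fix a specialist type, and condition on the positions of the other $m-2$ specialists. Let $I$ be the set of the $k-m+2$ remaining positions. Let $\theta^\circ$ be the profile in which all of $I$ has type $1$. By Lemma A.4, the expected selection frequency of the specialist under consideration is
$$\frac1{|I|}\sum_{i\in I}\bar x_i(\theta^\circ)\le\frac m{k-m+2}.$$
So the expected number of specialists in $S_t$, averaged over $t$, is at most $m(m-1)/(k-m+2)$.

Each additional success raises $h$ by at most $h(1)$. Hence, for $|S|\le m$,
$$f_t(S)\le h\big(|\{i\in S:\theta_i=J_t\}|\big)+m\delta\,h(1).$$
Given the types, $J_t$ is uniform and independent of $S_t$. A team with $d$ specialists therefore earns at most
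$$\frac{h(m)}m+\frac{d\,h(1)}m+\varepsilon h(1)$$
in expectation. Summing over $t$ gives the claimed bound on average over instances. Some realization of the instance satisfies it as well. □

## B Proof for the Semi-Bandit Feedback Setting

The first lemma is a standard sampling bound (cf. Feige et al., 2011).

**Lemma B.1.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$. If a random set $R\subseteq S$ contains each element of $S$ with probability at least $\beta$, then $\mathbb E\,g(R)\ge\beta g(S)$.*

*Proof.* Order $S$, and let $S_{<i}$ be the set of elements before $i$. Submodularity gives $g(R)\ge\sum_{i\in R}g(i\mid S_{<i})$. Take expectations. □

Fix a round with outcome $r$. Define the monotone submodular functions
$$F_y(S)=\mathbb E\,g(R_y(S)),\qquad \tilde f=\beta_rF_r.$$
For $i\notin B$ we have
$$F_y(i\mid B)=w_y(i,B)\,z_y(p_i),\qquad g(i\mid B)\le w_y(i,B)\le1.\tag{8}$$

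**Lemma B.2.** *The following hold.*

1. *$z_0(p)+z_1(p)\ge1$ for every $p\in[0,1]$.*
2. *$\sigma f\le\tilde f\le f$.*
3. *$-1\le Q(i,B,y)\le\tilde f(i\mid B)\le1$, and $Q(i,B,r)=\tilde f(i\mid B)$.*

*Proof.* (1) Under belief $p$, compare the honest report with the reports $1$ and $0$. Properness gives
$$p\beta_1z_1(p)+(1-p)\beta_0z_0(p)\ge\max\{p\beta_1,(1-p)\beta_0\}>0.$$
The left side is at most this maximum times $z_0(p)+z_1(p)$.

(2) The set of successes is obtained from $R_r(S)$ by keeping each element independently with probability $\beta_r$. Monotonicity gives $f\le F_r$, so $\sigma f\le\tilde f$. Lemma B.1 gives $f\ge\beta_rF_r$.

(3) The case $y=r$ follows from (1) and (8). For $y\ne r$, equation (1) reads
$$Q(i,B,y)=\beta_r\big[g(i\mid B)-w_y(i,B)\big(1-z_r(p_i)\big)\big].\tag{9}$$
By (8), this is at least $-1$ and at most $\beta_r\,g(i\mid B)\,z_r(p_i)\le\tilde f(i\mid B)$. □

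The next lemma shows that the penalties for wrong guesses, summed along a comparison team, are paid for by the utility of the learner's own team.

**Lemma B.3.** *Let $A$ and $O$ each contain at most one expert of each group $V_j$, denoted $a_j$ and $o_j$. Let $B_j=A_{<j}\cup O_{<j}$. With terms for absent experts read as zero,*
$$\sum_{y\in\{0,1\}}\sum_{j=1}^nQ(o_j,B_j,y)\ge\tilde f(O)-2\tilde f(A).$$

*Proof.* For $y=r$, Lemma B.2(3) and submodularity give
$$\sum_jQ(o_j,B_j,r)\ge\sum_j\tilde f(o_j\mid A\cup O_{<j})\ge\tilde f(O)-\tilde f(A).$$

Now let $y=1-r$ and $D=g-F_y$. Then $D\ge0$ and $D(\emptyset)=0$. By (8), (9) and $1-z_r\le z_y$,
$$Q(o_j,B_j,y)\ge\beta_r\,D(o_j\mid B_j).$$
Put $B_j'=B_j\cup\{o_j\}$. Adding the experts in the order $o_1,a_1,o_2,a_2,\dots$ gives
$$0\le D(A\cup O)=\sum_jD(o_j\mid B_j)+\sum_jD(a_j\mid B_j').$$

If $a_j$ is absent or equals $o_j$, then $D(a_j\mid B_j')=0$. Otherwise, (8) and Lemma B.2(1) give
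$$D(a_j\mid B_j')\le g(a_j\mid B_j')\big(1-z_y(p_{a_j})\big)\le g(a_j\mid B_j')\,z_r(p_{a_j})\le F_r(a_j\mid B'_j)\le F_r(a_j\mid A_{<j}).$$
So the second sum is at most $F_r(A)$. It follows that $\sum_jQ(o_j,B_j,1-r)\ge-\beta_rF_r(A)=-\tilde f(A)$. □

**Proof of Theorem 6.1.**

*Incentive compatibility.* Fix the partition, an expert $i\in V_j$, and rounds $t<\tau$. Condition on the run before round $t$, and on which option, if any, is probed in each round.

The counters and draws of slots $1,\dots,j-1$ are determined by three things: the reports of earlier groups, the outcomes of rounds that probe those slots, and independent randomness. They involve neither the reports of $i$ nor the outcomes of rounds that probe slot $j$. Condition on these counters and draws as well.

The bits awarded in slot $j$ are now independent, and the set $A_{<j}\cup U$ used in each probe is fixed. For an option that names $i$, equation (1) shows that the mean of the bit is a constant minus a nonnegative multiple of $\mathbb E\,\ell(p_{s,i},r_s)$. Honesty maximizes this mean. The laws of the other bits of slot $j$ do not involve the reports of $i$.

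The probability that $a_j=i$ in round $\tau$ is nondecreasing in the counter of each option that names $i$. Honesty therefore maximizes it. Under our conditioning, the event $i\in S_\tau$ is certain, impossible, or equal to the event $a_j=i$. This proves the claim.

*Regret.* Let $S^*$ be an optimal team of size $m$. Form $O$ by taking a uniformly random member $o_j$ of each nonempty set $S^*\cap V_j$. By symmetry, each member of $S^*$ lies in $O$ with probability
$$\frac nm\Big(1-\big(1-\tfrac1n\big)^m\Big)\ge\frac{1-e^{-m/n}}{m/n}\ge\frac{1-e^{-2}}2>\frac25.$$
Lemma B.1 gives $\mathbb E\sum_tf_t(O)\ge\frac25\sum_tf_t(S^*)$.

Fix the partition and $O$. The total number of options is $M\le2n(k+1)^n$. Define $Q_t(e)$ for every option by the formula of Step 3, whether or not $e$ is probed.

Apply Lemma A.1 to slot $j$, with $\lambda=\gamma/M$ and with $v_t(e)\in[0,1]$ the conditional mean of $(1+Q_t(e))/2$ given the past. Given the past, the draw $e_j$ is independent of the draws of the earlier slots. Hence every fixed $e\in\mathcal A_j$ satisfies
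$$\mathbb E\sum_tQ_t(e_j)\ge\mathbb E\sum_tQ_t(e)-2\Delta,\qquad\Delta=\eta T+\frac{M\ln M}{\gamma\eta}.\tag{10}$$

Sum (10) over $j$ and over $y\in\{0,1\}$, taking $e=(o_j,O_{<j},y)$, or the null option if $o_j$ is absent. On the left, Lemma B.2(3) and submodularity give
$$\sum_jQ_t(e_j)\le\sum_j\tilde f_t(a_j\mid A_{<j})=\tilde f_t(A_t).$$
On the right, apply Lemma B.3. We obtain
$$2\,\mathbb E\sum_t\tilde f_t(A_t)\ge\sum_t\tilde f_t(O)-2\,\mathbb E\sum_t\tilde f_t(A_t)-4n\Delta.$$
By Lemma B.2(2),
$$\mathbb E\sum_tf_t(A_t)\ge\frac\sigma4\sum_tf_t(O)-n\Delta.$$

Probing costs at most $\gamma T$. For every partition, $\gamma T+n\Delta\le k^{O(m)}T^{2/3}$. Averaging over the partition and $O$ gives the factor $\frac\sigma4\cdot\frac25=\frac\sigma{10}$. □

**Proof of Theorem 6.2.** Let $b=1/(1+\sigma)$, so that $1-b=b\sigma$. Draw the outcomes independently from $\mathrm{Bern}(b)$. Choose $m-1$ specialists at distinct uniformly random positions, and give them belief $1$ in every round. Everyone else has belief $b$.

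Condition on the positions of all specialists but one. Consider the profile in which the remaining $k-m+2$ experts all report $b$. Their expected selection frequencies sum to at most $m$. The outcomes follow the belief of these experts. So by Definition 3.3 with $t=1$, none of them raises its expected frequency by always reporting $1$.

Each specialist therefore has expected frequency at most $m/(k-m+2)$. A team with $d$ specialists earns at most $(1-b)+d\,b\sigma=b\sigma(1+d)$ in expectation. The learner's expected average utility is thus at most
$$b\sigma\Big(1+\frac{m(m-1)}{k-m+2}\Big).$$

The team made of all specialists and one other expert earns $b\Lambda$ per round in expectation, where
$$\Lambda=\sigma+1-(1-\sigma)^{m-1}.$$
Letting $k\to\infty$, every achievable factor is at most $\sigma/\Lambda$. Since $m\ge2$, we have $\Lambda\ge2\sigma$. Also,
$$\Lambda\ge1-(1-\sigma)^m\ge\frac{m\sigma}{1+m\sigma}.$$
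These two estimates give $\sigma/\Lambda\le\min\{1/2,\ \sigma+1/m\}$. □

**Proof of Theorem 6.3.** The impossibility is Theorem 6.2 with $\sigma=1$.

For achievability, let $C\subseteq S$ be the set of members with zero loss in round $t$, so that $f_t(S)=g(C)$. Define
$$\Psi_t(S)=\tfrac12\big[g(C)+g(S)-g(S\setminus C)\big].$$
Monotonicity and subadditivity give $f_t(S)/2\le\Psi_t(S)\le f_t(S)$.

Keep a counter $N_S$ for each $m$-element set $S$. With probability $\gamma$, play a uniformly random such set and add a $\mathrm{Bern}(\Psi_t(S))$ bit to its counter. Otherwise, play $S$ with probability proportional to $\exp(\eta N_S)$. Take $\gamma=\eta=T^{-1/3}$. Lemma A.1, with $v_t=\Psi_t$ and $\lambda=\gamma/\binom km$, gives $\frac12$-regret at most $k^{O(m)}T^{2/3}$.

For incentive compatibility, fix $i\in S$. Let $P_1$ be the set of other members of $S$ who report above $1/2$, and let $P_0$ be the rest. Under either outcome, changing $i$ from wrong to correct raises $\Psi_t(S)$ by the same amount,
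$$w=\tfrac12\big[g(i\mid P_0)+g(i\mid P_1)\big]\ge0.$$
So $\Psi_t(S)$ equals $w(1-\ell_{t,i})$ plus a term that does not involve $p_{t,i}$.

Condition on the earlier run and on the exploration schedule. The remaining bits are independent. Honesty maximizes the mean of each bit awarded to a team containing $i$, and the other bits do not involve the reports of $i$. The probability of selecting $i$ is nondecreasing in $N_S$ for every $S\ni i$. Hence honesty maximizes it in every future round. □
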